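\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\TT}{\mathbb{T}}

\title[Optimality of finite cost extremals on time scales]{A sharp time scale
criterion for the optimality of finite cost extremals in diagonal quadratic
problems with an indefinite integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the infinite horizon problem with Lagrangian
$-\frac12\left(P(x^\nabla)^2+Q(x^\rho)^2+Rz^2\right)$, where $x$ is scalar,
$z$ is the nabla indefinite integral of $x^\rho$, and $P>0$, $Q\ge0$, $R\ge1$
are continuous. On every time scale unbounded above, the unique weak maximizer
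has finite cost and satisfies an Euler--Lagrange system, with a free constant
of integration, and two transversality conditions. We prove that these
conditions are sufficient for all $P,Q,R$ if and only if the time scale
carries no square integrable zigzag whose zeros and corners alternate and lie
in the time scale. Otherwise, for suitable coefficients, they hold along a path
whose cost is an arbitrarily large multiple of the optimal one. This happens
in continuous and in integer time. Sufficiency holds if $\sigma(t)\ge 4t/3$ for
large $t$, and $4/3$ cannot be lowered. On $q^{\mathbb{N}_0}$, $q>1$, it holds
exactly when $q^{13}\ge(1+q+q^2+q^3)^2$.
\end{abstract}

\maketitle

\section{Introduction}

For a smooth concave variational problem on a bounded interval, the
Euler--Lagrange equation and the natural boundary conditions characterize the
maximizers. On unbounded time scales, necessary conditions of this kind were
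given by Malinowska, Martins and Torres \cite{MMT}. Dryl and Torres \cite{DT}
extended them to Lagrangians $L(t,x^\rho,x^\nabla,z)$ that contain an
indefinite integral $z(t)=\int_a^t g(\tau,x^\rho,x^\nabla)\nabla\tau$. Both
papers assume that certain limits exist, some of them uniformly, along the
unknown maximizer. One would like to drop these assumptions and, for strictly
concave $L$, to obtain conditions that are also sufficient. We determine how
far this is possible for the simplest family in which the integral matters:
\begin{equation}\label{eq:problem}
\begin{gathered}
\mathcal{J}(x)=-\frac12\int_a^\infty
\left(P(t)x^\nabla(t)^2+Q(t)x^\rho(t)^2+R(t)z(t)^2\right)\nabla t
\longrightarrow\max,\\
z(t)=\int_a^t x^\rho(\tau)\nabla\tau,\qquad x(a)=x_a .
\end{gathered}
\end{equation}
Throughout, $x$ is scalar and
\begin{equation}\label{eq:coeff}
P,Q,R\ \text{are continuous},\qquad P>0,\quad Q\ge0,\quad R\ge1 .
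\end{equation}

For necessity, nothing beyond \eqref{eq:coeff} is needed. The maximizer has
finite cost and satisfies the transversality condition of
\cite[Theorem~3.4]{DT} with a limit in place of the lower limit
(Theorem~\ref{thm:nec}). It also satisfies the Euler--Lagrange equation,
provided that the constant of integration, which is fixed in \cite{DT}, is left
free. This proviso is unavoidable (Example~\ref{ex:constant}).

Sufficiency of the resulting conditions depends on the geometry of the time
scale. Our main result, Theorem~\ref{thm:main}, says that they are sufficient
for all coefficients \eqref{eq:coeff} exactly when the time scale carries no
square integrable \emph{lever}. A lever is a piecewise affine function whose
zeros and corners alternate and belong to the time scale. If a square
integrable one exists, the conditions do not even determine the optimal cost up
to a constant factor. The transition is narrow (Theorem~\ref{thm:threshold}):
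sufficiency fails if $\sigma(t)\le1.33\,t$ for all large $t$, and it holds if
$\sigma(t)\ge\frac43t$ for all large $t$. On the quantum time scale
$q^{\mathbb{N}_0}$ it holds exactly for $q\ge q_*$, where
$q_*\approx1.33305$ is an explicit algebraic number.

That transversality conditions can fail to be necessary has been known at least
since Halkin \cite{Halkin}; see \cite{Belyakov,Kamihigashi,Khlopin} for later
necessary conditions. The usual sufficiency theorems for concave problems pair
the multiplier with every competing path \cite{SS}, whereas our question
concerns conditions on the candidate alone. The closest earlier work is on the
real half-line, where the question is one about the number of independent
solutions of
\begin{equation}\label{eq:fourth}
(Pz'')''-(Qz')'+Rz=0
\end{equation}
with finite Dirichlet integral. Such solutions were studied by Kauffman
\cite{K79} and by Bradley, Hinton and Kauffman \cite{BHK}. Read \cite{Read}
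proved that there are exactly two, under a condition on $P$ that includes all
nondecreasing functions. Kauffman \cite{K76} showed that, if \eqref{eq:fourth}
has a nonoscillatory solution, then every nontrivial solution with a double
zero at the origin is eventually bounded away from zero.
Corollary~\ref{cor:three} shows that without such extra hypotheses the number
can exceed two. We know of no earlier classification of time scales for this
question.

Two of our tools are classical. Following the signs of the quasi-derivatives of
a fourth order equation goes back to Leighton and Nehari \cite{LN}. Our lower
bound on the cost uses a dual test function, as in the complementary energy
principle and in Zhikov's examples of non-density of smooth functions in
weighted Sobolev spaces \cite{Zhikov}. No result of \cite{DT} is used in the
proofs.

Section~\ref{sec:prelim} recalls what we need from the nabla calculus.
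Section~\ref{sec:main} contains the necessary conditions, the criterion for
their sufficiency and the thresholds, in that order.

\section{Preliminaries}\label{sec:prelim}

Let $\TT\subset\mathbb{R}$ be closed, with $\min\TT=a$ and $\sup\TT=+\infty$.
We write $\sigma$ and $\rho$ for the forward and backward jump operators,
$\nu(t)=t-\rho(t)$, and $f^\rho=f\circ\rho$. Intervals are real intervals. A
\emph{gap} is a nonempty interval $(\rho(t),t)$ with $t\in\TT$. For the nabla
derivative and integral, and for the classes $C_{ld}$ and $C^1_{ld}$, see
\cite{BP}. We use the rules
\[
f^\rho=f-\nu f^\nabla,\qquad (fh)^\nabla=f\,h^\nabla+f^\nabla h^\rho .
\]
By $f\in L^2$ we mean $\int_a^\infty f^2\nabla t<\infty$. The following two
facts are usually stated in delta form; the nabla forms follow by reversing
time \cite{Caputo}.

\begin{theorem}[see \cite{CV}]\label{thm:integral}
If $f\in C_{ld}$ and $T\in\TT$, then
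\[
\int_a^T f(t)\nabla t=\int_{[a,T]\cap\TT}f(s)\,ds
+\sum_{t\in(a,T]\cap\TT}\nu(t)f(t).
\]
\end{theorem}

\begin{theorem}[see Theorem~5.8 of \cite{BP}]\label{thm:ivp}
Let $A$ be an ld-continuous matrix function with $I-\nu A$ invertible. Then
$Y^\nabla=AY$ has a unique solution on $\TT$ with a prescribed value at a
prescribed point.
\end{theorem}

\section{Main Results}\label{sec:main}

A path $x\in C^1_{ld}(\TT,\mathbb{R})$ is \emph{admissible} if $x(a)=x_a$. For
paths $x,\tilde x$ with integrals $z,\tilde z$, and for $T\in\TT$, put
\[
E_T(x,\tilde x)=\int_a^T\left(Px^\nabla\tilde x^\nabla
+Qx^\rho\tilde x^\rho+Rz\tilde z\right)\nabla t,\qquad E_T(x)=E_T(x,x).
\]
The \emph{cost} of $x$ is $E(x)=\lim_{T\to\infty}E_T(x)=-2\mathcal{J}(x)$,
which may be infinite.

\begin{definition}[see \cite{DT,MMT}]
An admissible path $x_\star$ is a \emph{weak maximizer} of \eqref{eq:problem}
if $\liminf_{T\to\infty}\left(E_T(x_\star)-E_T(x)\right)\le0$ for every
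admissible $x$.
\end{definition}

If some admissible path has finite cost, the weak maximizers are precisely the
minimizers of $E$.

\begin{definition}
The \emph{Euler--Lagrange system} of \eqref{eq:problem} is
\begin{equation}\label{eq:EL}
z^\nabla=x^\rho,\qquad x^\nabla=u/P,\qquad
u^\nabla=Qx^\rho+y^\rho,\qquad y^\nabla=-Rz .
\end{equation}
An \emph{extremal} is the component $x$ of a solution $(z,x,u,y)$ with
$z(a)=0$ and $x(a)=x_a$. The \emph{transversality conditions} are
\begin{equation}\label{eq:TC}
\lim_{T\to\infty}u(T)x(T)=0,\qquad \lim_{T\to\infty}y(T)z(T)=0 .
\end{equation}
\end{definition}

In the notation of \cite{DT} we have $u=-L_v$ and $y^\nabla=L_z$. When
$\int_a^\infty L_z\nabla t$ converges, the Euler--Lagrange equation of
\cite[Theorem~3.4]{DT} reads
$L_x-L_v^\nabla+\int_{\rho(t)}^\infty L_z\nabla\tau=0$. This is \eqref{eq:EL}
with the normalization $y(\infty)=0$. The transversality condition of that
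theorem is $\liminf_{T\to\infty}(-u(T)x(T))=0$.

Substituting $x^\rho=x-\nu u/P$ and $y^\rho=y+\nu Rz$ gives \eqref{eq:EL} the
form $Y^\nabla=AY$. The matrix $I-\nu A$ is a product of two shears, so
Theorem~\ref{thm:ivp} applies. For a solution of \eqref{eq:EL} and any
$\tilde x\in C^1_{ld}$ with $\tilde z^\nabla=\tilde x^\rho$, the product rule
gives
\begin{equation}\label{eq:Green}
E_T(x,\tilde x)=\Big[u\tilde x-y\tilde z\Big]_a^T .
\end{equation}
In particular,
\begin{equation}\label{eq:B}
E_T(x)=B(T)-B(a),\qquad\text{where } B:=ux-yz .
\end{equation}

In order to argue by continuity, we extend each solution to $[a,\infty)$. On
the first half of a gap $(\rho(t),t)$ we keep $x,y$ fixed and move $z,u$
affinely to their values at $t$. On the second half we keep $z,u$ fixed and
move $x,y$ affinely to their values at $t$. On the whole gap, $P,Q,R$ are given
their values at $t$. Let $\chi$ equal $1$ on $\TT$, $2$ on the open first
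halves of the gaps and $0$ elsewhere, and put $\theta(s)=a+\int_a^s\chi$. By
Theorem~\ref{thm:integral}, the extended functions are locally Lipschitz and
satisfy, almost everywhere,
\begin{gather}
z'=\chi x,\qquad x'=(2-\chi)u/P,\qquad u'=\chi(Qx+y),\qquad
y'=-(2-\chi)Rz,\label{eq:ODE}\\
B'=(2-\chi)\left(u^2/P+Rz^2\right)+\chi Qx^2\ge0 .\label{eq:Bprime}
\end{gather}
The function $\theta$ is nondecreasing and is the identity on $\TT$. Moreover,
$z=Z\circ\theta$, where $Z$ equals $z$ on $\TT$ and interpolates it affinely
across the gaps. We shall use the following property:
\begin{equation}\label{eq:inT}
\text{if }\theta(s)\notin\TT,\text{ then }\chi(s)=2
\text{ and $x,y$ are constant near $s$.}
\end{equation}

\begin{lemma}\label{lem:tails}
Consider a solution of \eqref{eq:EL} with $z\in L^2$. There is no half-line on
which $z>0$ and one of the following holds throughout:
\[
\textup{(i)}\ x\ge0;\qquad \textup{(ii)}\ x<0,\ u\le0;\qquad
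\textup{(iii)}\ x\le0,\ y<0 .
\]
\end{lemma}

\begin{proof}
In case (i), $z$ is positive and nondecreasing, so $z\notin L^2$. In case (ii),
$x$ is negative and nonincreasing, so $z\to-\infty$. In case (iii), $y$ is
negative and nonincreasing, so $u\to-\infty$. Then $x$ is eventually negative
and we are in case (ii).
\end{proof}

\begin{lemma}\label{lem:TC}
If a solution of \eqref{eq:EL} has $z\in L^2$ and $B(T)\to0$, then it satisfies
\eqref{eq:TC}.
\end{lemma}

\begin{proof}
It suffices to show that $G:=yz$ tends to zero. Fix $\varepsilon>0$, and take
$s_0$ such that $-\varepsilon\le B\le0$ on $[s_0,\infty)$. By
\eqref{eq:Bprime}, the function $H(s)=\int_{s_0}^s(2-\chi)Rz^2$ takes values in
$[0,\varepsilon]$. By \eqref{eq:ODE}, $(G+H)'=\chi xy$.

Let $I$ be a component of $\{s>s_0:|G(s)|>\varepsilon\}$. On $I$ the product
$ux=G+B$ has the sign of $G$. Hence none of $z,x,u,y$ vanishes on $I$, and
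$G+H$ is monotone there. We may assume $z>0$ on $I$. If $x<0<u$, then $G<0$ and
so $y<0$. Thus one of the cases of Lemma~\ref{lem:tails} holds on $I$, and $I$
is bounded. Unless $I$ starts at $s_0$, the function $G$ takes the same value
$\pm\varepsilon$ at both ends of $I$, so $|G|\le2\varepsilon$ on $I$. Therefore
$\limsup_{s\to\infty}|G(s)|\le2\varepsilon$.
\end{proof}

The next lemma produces two extremals from problems with a finite horizon. One
comes from a free right end and the other from a clamped right end.

\begin{lemma}\label{lem:limits}
There are extremals $x_\star$ and $x_\circ$, both of finite cost and both
satisfying \eqref{eq:TC}, with the following properties.
\begin{enumerate}
\item $E(x_\star)\le E(x)$ for every admissible $x$.
\item $E(x_\circ)=\lim_{T\to\infty}E_T(x_T^\circ)$, where $x_T^\circ$ is the
unique extremal with $z(T)=x(T)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
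We consider only $T\in\TT$ with $\rho(T)>a$. Let $\mathcal S$ be the
two-dimensional space of solutions with $z(a)=x(a)=0$. The form $E_T$ is
positive definite on $\mathcal S$. Indeed, $E_T(x)=0$ forces $u=z=x=0$ on
$(a,T]\cap\TT$. Then $y^\rho(T)=u^\nabla(T)=0$ and $y(T)=0$, so the solution is
trivial.

By \eqref{eq:B}, a member of $\mathcal S$ with $B(T)=0$ is therefore trivial.
Hence there is a unique extremal $x_T^\star$ with $u(T)=y(T)=0$, and a unique
extremal $x_T^\circ$ with $z(T)=x(T)=0$. Put
\[
N_T=E_T(x_T^\star)=-u_T^\star(a)x_a,\qquad
D_T=E_T(x_T^\circ)=-u_T^\circ(a)x_a .
\]
For admissible $x$ and $T'\ge T$, identity \eqref{eq:Green} gives
\begin{equation}\label{eq:orth}
E_T(x_T^\star,x)=N_T,\qquad E_T(x_{T'}^\circ,x_T^\circ)=D_{T'} .
\end{equation}
The Cauchy--Schwarz inequality now yields $N_T\le E_T(x)$ and $D_{T'}\le D_T$.
Consequently $N_T\le N_{T'}\le D_{T'}\le D_T$. Let $N$ and $D$ be the limits of
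$N_T$ and $D_T$.

For a fixed $T_1$, the form $E_{T_1}$ is bounded on both families as
$T\to\infty$. Both lie in a translate of $\mathcal S$. Along a sequence of
horizons they therefore converge, in this two-dimensional affine space, to
extremals $x_\star$ and $x_\circ$ with
\[
E(x_\star)\le N=-u_\star(a)x_a,\qquad E(x_\circ)\le D=-u_\circ(a)x_a .
\]
Since $N\le E(x)$ for every admissible $x$, we have $E(x_\star)=N$. Passing to
the limit in $T'$ in \eqref{eq:orth} gives $D^2\le E(x_\circ)D_T$, whence
$E(x_\circ)=D$. By \eqref{eq:B}, $B(T)\to0$ for both extremals. Since $R\ge1$,
Lemma~\ref{lem:TC} applies.
\end{proof}

\begin{theorem}\label{thm:nec}
Under \eqref{eq:coeff}, problem \eqref{eq:problem} has a unique weak maximizer.
It is an extremal of finite cost and satisfies \eqref{eq:TC}.
\end{theorem}

\begin{proof}
The path $x_\star$ of Lemma~\ref{lem:limits} is a weak maximizer with these
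properties. If $x$ also minimizes $E$, the parallelogram law gives
$E(x-x_\star)=0$, so $x=x_\star$.
\end{proof}

\begin{example}\label{ex:constant}
The normalization $y(\infty)=0$ cannot be added to Theorem~\ref{thm:nec}. Let
$\TT=[0,\infty)$, $x_a=1$, $Q=0$, $R=1$, and
\[
z=te^{-t},\quad x=z',\quad y=1+(t+1)e^{-t},\quad u=\int_2^t y(s)\,ds,\quad
P=\frac{e^tu}{t-2}.
\]
Then $P$ is smooth, $P\ge e^t$, and $x$ is an extremal of finite cost. Let
$\tilde x$ be admissible with finite cost. From $\int e^t(\tilde x')^2<\infty$
and $\tilde z\in L^2$ we get $\tilde x,\tilde z=O(e^{-t/2})$. So
\eqref{eq:Green} gives $\lim_TE_T(x,\tilde x)=-u(0)=E(x)$, and hence
$E(x)\le E(\tilde x)$. Thus $x$ is the weak maximizer, but $y(\infty)=1$.
\end{example}

We now ask when the conditions of Theorem~\ref{thm:nec} are sufficient.

\begin{definition}\label{def:lever}
Let $a=t_0<j_0<t_1<j_1<\cdots$ be points of $\TT$ tending to infinity. The
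\emph{lever} with pivots $t_k$ and joints $j_k$ is the continuous function
$\ell$ on $[a,\infty)$ that equals $t-a$ on $[a,j_0]$, is affine on each
$[j_{k-1},j_k]$, and vanishes at each $t_k$.
\end{definition}

One may picture a chain of rigid bars, hinged together at the joints, each
turning about its own pivot. The displacements of the joints obey
\begin{equation}\label{eq:ratio}
|\ell(j_k)|=\frac{j_k-t_k}{t_k-j_{k-1}}\,|\ell(j_{k-1})| .
\end{equation}
The next two lemmas show that a nonzero difference of two extremals of finite
cost dominates a lever.

\begin{lemma}\label{lem:shape}
Consider a solution of \eqref{eq:EL} with $z\in L^2$ and with $B>0$ at some
point. There are numbers
\[
a<m_0<\zeta_1\le\beta_1<h_1\le m_1<\zeta_2\le\beta_2<h_2\le m_2<\cdots
\]
tending to infinity, with $m_k,h_k\in\TT$, $Z(\zeta_k)=0$,
$\beta_k=\min(\TT\cap[\zeta_k,\infty))$ and $M_k:=|Z(m_k)|>0$, such that:
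\begin{enumerate}
\item $|Z|$ is nondecreasing on $[\zeta_k,m_k]$;
\item $|Z(t)|\ge M_{k-1}\,|t-\zeta_k|/(\zeta_k-m_{k-1})$ for
$t\in[m_{k-1},h_k]$;
\item if $B$ is bounded, then $|Z(\beta_k)|/M_k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on a half-line where $B>0$, and change the sign of the solution when
convenient. Call $s$ a \emph{turning point} if $x(s)=0$ and $u(s)z(s)\le0$. At
such a point $yz=-B<0$.

\emph{Step 1. If $z(\xi)=0$, then $x(\xi)\ne0$, and $x$ has a first zero after
$\xi$, which is a turning point.} At $\xi$ we have $ux=B>0$; say $x(\xi)>0$. By
Lemma~\ref{lem:tails}(i), $x$ has a first zero $s>\xi$, and $z(s)\ge0$. If
$u(s)>0$, then $x$ would be nondecreasing near $s$, which is impossible.

\emph{Step 2. If $s$ is a turning point with $z(s)>0$, then $z$ has a first
zero $\xi>s$, and $x\le0$, $u\le0$, $y<0$ on $[s,\xi]$.} As long as $z\ge0$, we
have $y\le y(s)<0$. By \eqref{eq:ODE}, the sum of positive parts $f=x^++u^+$
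then satisfies $f'\le2(Q+1/P)f$. Since $f(s)=0$, Gronwall's inequality gives
$f=0$. By Lemma~\ref{lem:tails}(iii), $z$ cannot stay positive.

\emph{Step 3. A turning point exists.} By Step~1 we may assume that $z>0$
throughout. Suppose that $x<0$ on a half-line. By Lemma~\ref{lem:tails}(ii),
$u>0$ at some point of it. There $yz<ux<0$, so $y<0$ from then on, contrary to
Lemma~\ref{lem:tails}(iii). Nor can $x\ge0$ hold on a half-line. Hence
$x(s')\ge0>x(s'')$ for some $s'<s''$. At the last zero of $x$ in $[s',s'')$ we
have $u\le0$, so this zero is a turning point.

\emph{Step 4. The sequences.} Alternating Steps~2 and~1 gives points
$s_0<\xi_1<s_1<\xi_2<\cdots$, where the $s_k$ are turning points and
$z(\xi_k)=0$. They tend to infinity, since a finite limit would have $x=z=0$
and so $B=0$. Discarding the first ones, we may assume that every $s_k$ comes
from Step~1 and that $\theta(s_0)>a$. Put $m_k=\theta(s_k)$ and
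$\zeta_k=\theta(\xi_k)$. Then $m_k\in\TT$ by \eqref{eq:inT}, and
$m_{k-1}<\zeta_k$ because $Z(m_{k-1})\ne0=Z(\zeta_k)$.

Fix $k\ge1$ and assume $z(s_{k-1})>0$. By Step~2 and $B>0$, all of $x,u,y$ are
negative at $\xi_k$. Since $x<0$ on $[\xi_k,s_k)$, assertion (1) holds.
Furthermore $z(s_k)<0$, $u(s_k)\ge0$ and $y(s_k)=B(s_k)/M_k$.

Let $\eta\in(\xi_k,s_k]$ be the first zero of $u$ after $\xi_k$. There
$-yz=B>0$, so $y(\eta)>0$. Let $\eta'\in(\xi_k,\eta)$ be the first zero of $y$
after $\xi_k$. By \eqref{eq:inT}, $\theta(\eta')\in\TT$, so
$\theta(\eta')\ge\beta_k$. Since $u(\eta')<0=u(\eta)$, and $u$ is constant on
any interval where $\theta$ is, we have $\theta(\eta)>\beta_k$. Put
$h_k=\min(\TT\cap[\theta(\eta),\infty))$, so that $\beta_k<h_k\le m_k$.

On $[s_{k-1},\eta]$ we have $u\le0$, so $x$ is nonincreasing. Thus $Z$ is
concave on $[m_{k-1},\theta(\eta)]$. Being affine on gaps, it is concave on
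$[m_{k-1},h_k]$. Comparison with the line through $(m_{k-1},M_{k-1})$ and
$(\zeta_k,0)$ gives (2).

Finally, let $s\in[\xi_k,s_k]$ and $\chi(s)\ne2$. By \eqref{eq:inT} and (1),
$-z(s)\ge|Z(\beta_k)|$. Therefore
\[
B(s_k)-B(\xi_k)\ge\int_{\xi_k}^{s_k}(2-\chi)Rz^2\,ds
\ge|Z(\beta_k)|\bigl(y(s_k)-y(\xi_k)\bigr)
\ge\frac{|Z(\beta_k)|}{M_k}\,B(s_k).
\]
If $B$ is bounded, it has a finite positive limit, and (3) follows.
\end{proof}

The zeros $\zeta_k$ may lie in gaps, while pivots must lie in $\TT$. Assertion
(3) lets us move each zero to an end of its gap without accumulating errors.

\begin{lemma}\label{lem:extract}
Suppose that a solution of \eqref{eq:EL} has $z\in L^2$, and that $B$ is
bounded and is positive at some point. Then $\TT$ carries a lever in $L^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:shape}, and shift the index so that
$4|Z(\beta_k)|\le M_k$ for all $k\ge1$. Let
$\alpha_k=\max(\TT\cap[a,\zeta_k])$, so that $\alpha_k\ge m_{k-1}$. Put $t_0=a$,
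$j_0=m_0$ and, for $k\ge1$,
\[
(t_k,j_k)=
\begin{cases}
(\beta_k,h_k)&\text{if }\zeta_k-\alpha_k\ge
\min\{\beta_k-\zeta_k,\ \alpha_k-m_{k-1}\}\quad\text{(case I)},\\
(\alpha_k,\beta_k)&\text{otherwise}\quad\text{(case II)}.
\end{cases}
\]
In both cases $m_{k-1}<t_k<j_k\le m_k$ and $j_k\ge\zeta_k$. Let
\[
f_k(t)=M_{k-1}\frac{|t-t_k|}{t_k-m_{k-1}} .
\]
We claim that
\begin{equation}\label{eq:claim}
f_k\le4|Z|\ \text{ on }\TT\cap[m_{k-1},j_k],\qquad f_k(j_k)\le M_k .
\end{equation}
To prove this we use Lemma~\ref{lem:shape}(2). We write $m=m_{k-1}$ and omit
the index of $\alpha,\zeta,\beta$. Note that $\TT$ has no point in
$(\alpha,\beta)$.

Case I. On $[\beta,h_k]$ we have
$(t-\beta)/(\beta-m)\le(t-\zeta)/(\zeta-m)$, so $f_k\le|Z|\le M_k$. Now let
$t\in[m,\alpha]$. If $\zeta-\alpha\ge\beta-\zeta$, then
$\beta-t\le2(\zeta-t)$, so $f_k(t)\le2|Z(t)|$. If $\zeta-\alpha\ge\alpha-m$,
then $\zeta-t\ge(\zeta-m)/2$, so $f_k(t)\le M_{k-1}\le2|Z(t)|$.

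Case II. On $[m,\alpha]$ we have
$(\alpha-t)/(\alpha-m)\le(\zeta-t)/(\zeta-m)$, so $f_k\le|Z|$. Moreover,
$\beta-\alpha<2(\beta-\zeta)$ and $\zeta-m<2(\alpha-m)$. Hence
$f_k(\beta)\le4|Z(\beta)|\le M_k$. This proves \eqref{eq:claim}.

Let $\ell$ be the lever with these pivots and joints, and let
$c=M_0/|\ell(m_0)|$. Suppose that $c|\ell(m_{k-1})|\le M_{k-1}$, as is true for
$k=1$. On $[m_{k-1},j_k]$ the function $\ell$ is affine and vanishes at $t_k$,
so $c|\ell|\le f_k$ there. On $[j_k,m_k]$ the function $|\ell|$ decreases and
$|Z|$ is nondecreasing. By \eqref{eq:claim}, $c|\ell|\le4|Z|$ on
$\TT\cap[m_{k-1},m_k]$, and $c|\ell(m_k)|\le M_k$. By induction,
$c|\ell|\le4|z|$ on $\TT\cap[m_0,\infty)$.
\end{proof}

For the converse we must round off the corners of a lever. If $\varphi$ is
continuous on $\TT$, the product rule shows that
\begin{equation}\label{eq:Taylor}
\left(\int_a^t(t-\tau)\varphi(\tau)\nabla\tau\right)^{\!\nabla}
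=\int_a^{\rho(t)}\varphi(\tau)\nabla\tau .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $a<c_0<d_0<c_1<d_1<\cdots$ be points of $\TT$ tending to infinity, and let
$f,w$ be continuous on $[a,\infty)$. Suppose that $f$ is affine on $[a,c_0]$
and on each $[c_k,c_{k+1}]$, and that $f(c_k)\ne0$ and $f(d_k)=w(c_k)=0$ for
all $k$. Then there is a continuous function $\varphi$ on $\TT$ with
$\int_a^\infty|w\varphi|\nabla t\le\frac12$ such that
\[
F(t):=f(a)+f'(a)(t-a)+\int_a^t(t-\tau)\varphi(\tau)\nabla\tau
\]
satisfies $|F|\le2|f|$ on $\TT$.
\end{lemma}

\begin{proof}
Let $A_k$ be the affine function that agrees with $f$ just to the left of
$c_k$, and write $A_{k+1}(t)-A_k(t)=\gamma_k(t-c_k)$. Take $\delta_k>0$ with
$I_k:=[c_k-\delta_k,c_k+\delta_k]\subset(d_{k-1},d_k)$, where $d_{-1}=a$. The
function $(\delta_k-|t-c_k|)^+$ has a positive nabla integral, whether $c_k$ is
left-dense or left-scattered. Let $\varphi_k$ be its multiple with integral
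$1$, and let $\bar c_k=\int_a^\infty\tau\varphi_k(\tau)\nabla\tau\in I_k$.

Starting from $\kappa_0=1$, define $b_k$ and $\kappa_{k+1}$ by the identity
\[
\kappa_kA_k(t)+b_k(t-\bar c_k)\equiv\kappa_{k+1}A_{k+1}(t).
\]
Evaluation at $d_k$ determines $b_k$. The left side then vanishes at $d_k$, so
it is a multiple of $A_{k+1}$. As $\delta_k\to0$, we have
$b_k\to\kappa_k\gamma_k$ and $\kappa_{k+1}\to\kappa_k$.

Put $\varphi=\sum_kb_k\varphi_k$. Then $F=f$ to the left of $I_0$, and
$F=\kappa_kf$ between $I_{k-1}$ and $I_k$. On $I_k\cap\TT$ we have
$|F-\kappa_kA_k|\le2\delta_k|b_k|$. Since $A_k(c_k)=f(c_k)\ne0$ and $w(c_k)=0$,
we can choose $\delta_0,\delta_1,\dots$ successively so small that
\[
|\kappa_{k+1}|<2,\qquad |F|\le2|f|\text{ on }I_k\cap\TT,\qquad
|b_k|\max_{I_k}|w|\le2^{-k-2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For a time scale $\TT$ with $\min\TT=a$ and $\sup\TT=+\infty$, the following
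are equivalent.
\begin{enumerate}
\item[(a)] No lever on $\TT$ belongs to $L^2$.
\item[(b)] For all $x_a$ and all coefficients \eqref{eq:coeff}, every extremal
of finite cost is the weak maximizer of \eqref{eq:problem}.
\item[(c)] For all $x_a$ and all coefficients \eqref{eq:coeff}, every extremal
of finite cost that satisfies \eqref{eq:TC} is the weak maximizer of
\eqref{eq:problem}.
\end{enumerate}
If they fail, then for every $\Lambda>0$ there are $C^\infty$ coefficients
\eqref{eq:coeff} such that, for $x_a=1$, some extremal $x_\circ$ satisfies
\eqref{eq:TC} and
\begin{equation}\label{eq:gap}
\Lambda\,E(x_\star)<E(x_\circ)<\infty ,
\end{equation}
where $x_\star$ is the weak maximizer.
\end{theorem}

\begin{proof}
Suppose that $x\ne x_\star$ is an extremal of finite cost. The difference of
the corresponding solutions is a nontrivial member of $\mathcal S$ of finite
cost. For this difference $z\in L^2$, and by \eqref{eq:B} the function $B$ is
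bounded and eventually positive. Lemma~\ref{lem:extract} gives a lever in
$L^2$. Thus (a) implies (b), and (b) clearly implies (c). It remains to deduce
\eqref{eq:gap} from the existence of a lever $\ell\in L^2$.

Fix $K\ge1$. We exchange the roles of pivots and joints: let $\ell^*$ be the
continuous function with $\ell^*(a)=K$ that is affine on each $[t_k,t_{k+1}]$
and vanishes at each $j_k$. Apply Lemma~\ref{lem:smooth} twice.
\begin{itemize}
\item With $(f,w)=(\ell,\ell^*)$, $c_k=j_k$ and $d_k=t_{k+1}$, it gives
functions $\varphi$ and $z_0:=F$.
\item With $(f,w)=(\ell^*,\ell)$, $c_k=t_{k+1}$ and $d_k=j_{k+1}$, it gives
functions $\psi$ and $u_0:=F$.
\end{itemize}
Put $x_0(t)=1+\int_a^t\varphi\nabla\tau$ and
$y_0(t)=(\ell^*)'(a)+\int_a^t\psi\nabla\tau$. By \eqref{eq:Taylor}, $x_0$ is an
admissible path with integral $z_0$, and $u_0^\nabla=y_0^\rho$. Moreover,
$u_0(a)=K$, $|z_0|\le2|\ell|$, $|u_0|\le2|\ell^*|$, and so
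\[
\int_a^\infty|u_0\varphi|\nabla t\le1,\qquad
\int_a^\infty|z_0\psi|\nabla t\le1 .
\]

Choose a continuous function $\varepsilon>0$ with
$\int_a^\infty\varepsilon\,(|u_0|+|\varphi|+|z_0|+|\psi|)\nabla t\le1$, and set
\[
P_0=\frac{|u_0|+\varepsilon}{|\varphi|+\varepsilon},\qquad
R_0=\frac{|\psi|+\varepsilon}{|z_0|+\varepsilon}.
\]
Then $P_0\varphi^2\le|u_0\varphi|+\varepsilon|\varphi|$ and
$u_0^2/P_0\le|u_0\varphi|+\varepsilon|u_0|$, and similarly for $R_0$. Hence
\begin{equation}\label{eq:three}
\int_a^\infty\left(P_0\varphi^2+R_0z_0^2\right)\nabla t\le3,\qquad
\int_a^\infty\left(\frac{u_0^2}{P_0}+\frac{\psi^2}{R_0}\right)\nabla t\le3 .
\end{equation}
Take $Q=0$. Using a partition of unity, take $P,R\in C^\infty(\mathbb{R})$ with
$P_0\le P\le2P_0$ and $R_0\le R-1\le2R_0$ on $\TT$. Then
\begin{equation}\label{eq:upper}
E(x_\star)\le E(x_0)\le6+4\int_a^\infty\ell^2\nabla t ,
\end{equation}
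and this bound does not depend on $K$.

Now let $x$ be any admissible path with $z(T)=x(T)=0$. Integrating the identity
$(u_0x-y_0z)^\nabla=u_0x^\nabla-\psi z$ gives
\[
-K=\int_a^T\left(u_0x^\nabla-\psi z\right)\nabla t .
\]
By \eqref{eq:three} and the Cauchy--Schwarz inequality, $K^2\le3E_T(x)$. This
applies to $x_T^\circ$. So the extremal $x_\circ$ of Lemma~\ref{lem:limits},
which has finite cost and satisfies \eqref{eq:TC}, obeys
\begin{equation}\label{eq:lower}
E(x_\circ)\ge K^2/3 .
\end{equation}
For large $K$, inequalities \eqref{eq:upper} and \eqref{eq:lower} give
\eqref{eq:gap}.
\end{proof}

\begin{remark}
The indefinite integral is responsible for this failure. Suppose that the term
$Rz^2$ is removed and that $Q\ge1$. The difference of two solutions of the
ordinary Euler--Lagrange equation with the same $x_a$ satisfies
$x^\nabla=u/P$, $u^\nabla=Qx^\rho$ and $x(a)=0$. If $u(a)\ne0$, then $|x|$ is
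nondecreasing and eventually positive. So on every time scale at most one such
solution has finite cost.
\end{remark}

In continuous and in integer time the counterexample can be made uniformly
concave.

\begin{corollary}\label{cor:three}
If $\TT=[0,\infty)$ or $\TT=\mathbb{N}_0$, then the last assertion of
Theorem~\ref{thm:main} holds with $P,Q,R\ge1$. In particular, there are smooth
$P,Q,R\ge1$ on $[0,\infty)$ for which \eqref{eq:fourth} has at least three
linearly independent solutions with
$\int_0^\infty\left(P(z'')^2+Q(z')^2+Rz^2\right)dt<\infty$.
\end{corollary}

\begin{proof}
Take $t_k=3k$ and $j_k=3k+1$. Then $|\ell(j_k)|=2^{-k}$, so $\ell\in L^2$. In
the preceding proof replace $(P,Q)$ by $(P+1,1)$. The bound \eqref{eq:lower}
persists, while $E(x_0)$ increases by
$\int_0^\infty(\varphi^2+(x_0^\rho)^2)\nabla t$. It suffices to show that this
increase is $O(K)$.

On $\mathbb{N}_0$ it is at most a fixed multiple of $\sum z_0^2\le4\sum\ell^2$.
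On $[0,\infty)$, the first application of Lemma~\ref{lem:smooth} has
$\bar c_k=c_k$, $\kappa_k=1$, $|b_k|=\frac32\,2^{-k}$ and
$\max_{I_k}|\ell^*|=2^kK\delta_k$. Also $z_0$ lies between $0$ and $\ell$ on
$I_k$. We may therefore take $\delta_k=2^{-k}/(6K)$. Then
$\int\varphi^2\le\sum_kb_k^2/\delta_k=27K$, and $|x_0|\le2^{-k}$ on
$[3k,3k+3]$.

On $[0,\infty)$, system \eqref{eq:EL} is equation \eqref{eq:fourth}. For
$\Lambda=1$, the extremals $x_\star\ne x_\circ$ give two independent solutions
of finite cost with $z(0)=0$. The construction of $x_\circ$ in
Lemma~\ref{lem:limits}, repeated with the data $z(0)=1$, $x(0)=0$, gives a
third. In that case $D_T=y_T^\circ(0)$, which is again nonincreasing in $T$.
\end{proof}

Theorem~\ref{thm:main} replaces a question about all coefficients by an
elementary question about $\TT$. We now answer the latter in terms of the ratio
$\sigma(t)/t$.

\begin{theorem}\label{thm:threshold}
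Let $q_*\approx1.33305$ be the unique root greater than $1$ of
\[
q^{13}=(1+q+q^2+q^3)^2 .
\]
The equivalent properties \textup{(a)--(c)} of Theorem~\ref{thm:main}
\begin{enumerate}
\item hold if $\sigma(t)\ge\frac43t$ for all large $t\in\TT$;
\item fail, for each $b\in(1,\frac43)$, on some time scale with
$\sigma(t)\ge bt$ for all $t$;
\item fail if $\sigma(t)\le1.33\,t$ for all large $t\in\TT$;
\item hold on $\TT=q^{\mathbb{N}_0}$, $q>1$, if and only if $q\ge q_*$.
\end{enumerate}
In case \textup{(1)}, and in case \textup{(4)} with $q\ge q_*$, the weak
maximizer of \eqref{eq:problem}--\eqref{eq:coeff} is even the only extremal
with $z\in L^2$.
\end{theorem}

\begin{proof}
For $b,c>1$ put
\[
\Phi(c)=\frac{c^3}{(c-1)^2},\qquad \Gamma(b,c)=b(b-1)^2\,\Phi(c).
\]
The function $\Phi$ decreases on $(1,3]$ and increases on $[3,\infty)$, with
$\Phi(3)=27/4$. Also, $\Gamma$ increases with $b$, and $\Gamma(\frac43,3)=1$. By
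\eqref{eq:ratio}, every lever satisfies, for large $k$,
\begin{equation}\label{eq:Gamma}
j_k\,\ell(j_k)^2=\Gamma\!\left(\frac{j_k}{t_k},\frac{t_k}{j_{k-1}}\right)
j_{k-1}\,\ell(j_{k-1})^2 .
\end{equation}
This has two consequences.
\begin{itemize}
\item[(A)] Suppose that the factors $\Gamma$ in \eqref{eq:Gamma} are eventually
at least $1$, and that $\liminf_{t\to\infty}\nu(t)/t>0$. Then
$\sum_k\nu(j_k)\ell(j_k)^2=\infty$, so $\ell\notin L^2$.
\item[(B)] Suppose that these factors are eventually bounded by a constant less
than $1$, and that $j_k/j_{k-1}$ is eventually bounded. Then $\ell\in L^2$,
because
$\int_{j_{k-1}}^{j_k}\ell^2\nabla t\le j_k\max\{\ell(j_{k-1})^2,\ell(j_k)^2\}$
for large $k$.
\end{itemize}

(1) For large $j<t<j'$ in $\TT$ we have
$\Gamma(j'/t,t/j)\ge\Gamma(\frac43,3)=1$. Since $\nu(t)\ge t/4$ for large $t$,
(A) applies to every lever.

(2) Let $\TT$ consist of the points $t_k=(3b)^k$ and $j_k=b(3b)^k$, $k\ge0$.
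Every factor equals $\Gamma(b,3)<1$, so (B) applies.

(3) For large real $s$, the interval $(s,1.33\,s]$ meets $\TT$. Starting from a
large $j_0$, we can therefore choose $t_k\in(2.6\,j_{k-1},3.5\,j_{k-1}]$ and
$j_k\in(t_k,1.33\,t_k]$ in $\TT$. We have
\begin{equation}\label{eq:numbers}
6.86=\Phi(3.5)<\Phi(2.6)<6.87,\qquad 1.33\cdot0.33^2\cdot6.87<0.996 ,
\end{equation}
so (B) applies.

(4) For each integer $n\ge1$, the function
\[
\Gamma(q,q^n)=\frac{q^{3n+1}}{(1+q+\dots+q^{n-1})^2}
\]
is strictly increasing in $q>1$, and $q_*$ is the root of $\Gamma(q,q^4)=1$. If
$q<q_*$, then (B) applies to the lever with $t_k=q^{5k}$ and $j_k=q^{5k+1}$.

By \eqref{eq:numbers}, $\Gamma(q,q^4)<1$ at $q=1.33$, while $\Gamma(q,q^4)>1$
at $q=\frac43$. Hence $1.33<q_*<\frac43$, and so $q_*^3<2.6$ and
$3<q_*^4<3.5$. By \eqref{eq:numbers} again, $\Phi(q_*^n)$ is smallest for
$n=4$. For $q\ge q_*$ and all integers $i,n\ge1$ it follows that
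\[
\Gamma(q^i,q^n)\ge\Gamma(q,q^n)\ge\Gamma(q_*,q_*^n)\ge\Gamma(q_*,q_*^4)=1 .
\]
So (A) applies to every lever.

For the last assertion, suppose that two distinct extremals have $z\in L^2$.
Their difference has $B>0$ eventually, so Lemma~\ref{lem:shape} applies to it.
Assertions (1) and (2) of that lemma give, for $k\ge2$,
\[
|Z(h_k)|\ge M_{k-1}\frac{h_k-\zeta_k}{\zeta_k-m_{k-1}}
\ge\frac{h_k-\beta_k}{\beta_k-h_{k-1}}\,|Z(h_{k-1})|,
\]
where $h_{k-1}<\beta_k<h_k$ are points of $\TT$. As in \eqref{eq:Gamma}, the
positive sequence $h_kZ(h_k)^2$ is then eventually nondecreasing. As in (A),
this contradicts $z\in L^2$.
\end{proof}

\end{document}
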